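\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\def\E{\mathbb{E}}
\def\One{\mathbf{1}}
\def\calX{\mathcal{X}}
\def\calH{\mathcal{H}}
\def\calF{\mathcal{F}}
\def\calG{\mathcal{G}}
\def\hs{h^{\star}}
\def\DIS{\mathrm{DIS}}
\def\kl{\mathrm{kl}}

\title{Locally Optimal Active Learning from Observational Data,\\ with or without Hidden Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In active learning from observational data, a learner holds a log whose labels were revealed selectively, and may buy further labels on a finite stream of examples. Yan, Chaudhuri and Javidi bound the number of labels needed in terms of a disagreement coefficient. They assume exactly known propensities and no hidden confounding, and give no lower bound on the number of labels.

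We determine this number near every instance: for every finite hypothesis class, data distribution, logging policy, log size and stream length. The log may be confounded by a bounded amount. We give an explicit test for which accuracies can be reached and an explicit coefficient for their label cost. One algorithm attains both without knowing the marginal distribution or the noise level. Lower bounds in the same two quantities show that it is locally minimax optimal, up to a constant factor in accuracy and logarithmic factors in the numbers of examples and labels. Without confounding, the algorithm retains the guarantees of Yan et al., and it can improve both the error bound and the label bound by polynomial factors.
\end{abstract}

\section{Introduction}

Observational data record outcomes only for the cases that some earlier policy selected. A lender, for example, learns whether an applicant repays only if the loan was granted. A classifier for the whole population must also be accurate where such a log is thin. If the learner can pay for a few new outcomes, it should spend them on what the log leaves undecided.

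Yan, Chaudhuri and Javidi~\cite{YCJ18,YCJ19} formalized this problem with $m$ logged examples and a stream of $n$ unlabeled ones. The algorithm of~\cite{YCJ19} matches their error bound for labeling the entire stream, and its label bound has leading term $\tilde\theta n\nu$. Here $\nu$ is the best error in the class, and $\tilde\theta$ is a disagreement coefficient restricted to the poorly logged region.

Their result leaves two questions. The first is what the problem costs for a \emph{given} class, population and log. The coefficient $\tilde\theta$ counts a point in full as soon as one plausible classifier dissents there, and the error bound counts noise at points that affect no comparison. A bound that is tight only for the worst class would not answer this question either. The second question is what a log is worth when the selection also depended on unrecorded information, so that the stated propensities are only approximately right.

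We answer both questions with one algorithm. For each accuracy $\Delta$ we define a residual uncertainty $U$, which decides whether $\Delta$ can be reached with the available data, and a query coefficient $\Gamma$, which gives the number of labels. Confounding enters both only as a cap: a log whose propensities are known to relative precision $\gamma$ is worth at most about $1/(\gamma\Delta)$ labels per unit of probability mass, however large it is. Theorems~\ref{thm:error} and~\ref{thm:labels} give upper bounds in terms of $U$ and $\Gamma$. Theorem~\ref{thm:lower} gives lower bounds in terms of the same quantities.

Together they give the following guarantee (Corollary~\ref{cor:comp}). Suppose some learner reaches excess error $c\epsilon$ on a neighborhood of the true distribution, where $c$ is a small constant, and rarely gives a wrong answer on any distribution. It may be designed for that neighborhood. Then our algorithm reaches excess error $\epsilon$ using only logarithmically more logged examples, online examples and labels, at the same level of confounding.

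\section{Related Work}

The closest work is~\cite{YCJ19}, which improves on~\cite{YCJ18} by regularizing and clipping the importance weighted loss. We keep its setting, its use of multiple importance sampling~\cite{VG95}, and its principle of querying only where the log is thin. Offline data have also been used in best-arm identification and reinforcement learning~\cite{AJSS23,WP23}, and to guide experiments for treatment effect estimation~\cite{G26}. Our model of confounding is a variant of the marginal sensitivity model~\cite{T06}, which was used for passive policy learning in~\cite{KZ18}. We know of no earlier instance-wise characterization of active classification with a log, confounded or not.

Without a log, several results go beyond the disagreement coefficient. Zhang and Chaudhuri~\cite{ZC14} and Huang et al.~\cite{HAHLS15} query the disagreement region selectively. Katz-Samuels et al.~\cite{KZJJ21} obtain bounds from an experimental design problem. Camilleri et al.~\cite{CXFJJ21} extend this approach to streams and prove matching lower bounds for linear best-arm identification. The designs in these last two papers treat every label as having constant variance. Hanneke~\cite{H25} removes the disagreement coefficient from the leading term $\nu^2/\epsilon^2$ for every VC class. Our coefficient accounts for the geometry and the amount of noise together, and can be polynomially smaller than both the design value and $\nu^2/\epsilon^2$ (Example~\ref{ex:sep}). Price and Zhou~\cite{PZ23} compete with the best learner for a known marginal and a known bound on $\nu$, when $\epsilon$ is at least a constant multiple of that bound. Their benchmark may exploit the bound on $\nu$, so their guarantee and ours are incomparable.

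Several of our tools are standard. Querying according to the minority weight of a committee appears in~\cite{FSST97,PZ23}. Our estimator has the doubly robust form~\cite{DLL11}, with labels imputed by Weighted Majority~\cite{LW94}. The lower bound uses a change of measure as in~\cite{KCG16}, and an equalization argument in the style of Kiefer and Wolfowitz~\cite{KW60}.

\section{Problem Setup}

Let $\calH$ be a finite class of classifiers $h:\calX\to\{-1,+1\}$, and let $D$ be an unknown distribution on $\calX\times\{-1,+1\}$ with marginal $D_X$. The error of $h$ is $l(h)=\Pr(h(X)\ne Y)$. Fix a minimizer $\hs\in\calH$ and put $\nu=l(\hs)$.

The log consists of $m$ independent triples $(X,Y,Z)$ with $(X,Y)\sim D$. The learner sees $X$ and $Z\in\{0,1\}$, and sees $Y$ only if $Z=1$. The true propensity $q(x,y)=\Pr(Z=1\mid X=x,Y=y)$ is unknown. The learner knows functions $Q_0:\calX\to[0,1]$ and $\gamma:\calX\to[0,\frac12]$ such that
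\begin{equation}\label{eq:sens}
(1-\gamma(x))\,Q_0(x)\le q(x,y)\le Q_0(x).
\end{equation}
The case $\gamma\equiv0$ is the setting of~\cite{YCJ19}. We allow $Q_0$ to vanish, and we do not assume that the distribution of $Q_0(X)$ is known.

The learner also sees the instances of $n$ further independent draws from $D$, one at a time, and decides on arrival whether to query each label. It must output a member of $\calH$. Only these queries count as label cost.

\paragraph{Notation}
Put $v(x)=\Pr(Y\ne \hs(X)\mid X=x)$ and $d_h(x)=\One\{h(x)\ne\hs(x)\}$. For a function $f$ on $\calX$, $\E f$ is its mean under $D_X$. Thus $l(h)-\nu=\E[d_h(1-2v)]$. Let $\calH_\Delta=\{h\in\calH:l(h)\le\nu+\Delta\}$. For a distribution $\pi$ on $\calH$, let $p_\pi=\sum_h\pi(h)d_h$. The set $\DIS(C)$ consists of the points on which the classifiers in $C$ are not unanimous. We write $a\vee b=\max\{a,b\}$ and fix the constant $\kappa=2^{15}$; constants are not optimized. All proofs are in the appendix.

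\section{Effective Coverage of Observational Data}\label{sec:coverage}

To notice an event of probability $\Delta$, one needs about $1/\Delta$ labels per unit of probability mass. We measure coverage in this unit. For an accuracy $\Delta\in(0,1]$ and sample sizes $m',n'\ge0$, define
\[
z_0(x)=\min\Big\{\Delta m'Q_0(x),\ \frac{2}{\gamma(x)}\Big\},\qquad z_1=\Delta n',\qquad \bar z(x)=z_0(x)\vee z_1,
\]
with $2/0=\infty$. Here $z_0$ is the coverage given by the log, and $z_1$ is the most that the stream can give. At the cap $2/\gamma(x)$, the possible bias of the log becomes as important as its sampling error.

A point with coverage below one is effectively unobserved. At any other point, the uncertainty is proportional to the noise and inversely proportional to the coverage. It matters only if a nearly optimal classifier differs from $\hs$ there.

\begin{defn}\label{def:U}
Let $\psi(x)=1$ if $\bar z(x)<1$, and $\psi(x)=v(x)/\bar z(x)$ otherwise. The \emph{residual uncertainty} is
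\[
U(\Delta;m',n')=\max_{h\in\calH_\Delta}\E[d_h\psi].
\]
We call $\Delta$ \emph{attainable with $(m',n')$} if $U(\Delta;m',n')\le\Delta/\kappa$ and $m'+n'\ge\kappa/\Delta$.
\end{defn}

\section{Active Learning with Observational Data}

Our algorithm works in rounds. A round starts from a candidate set $C$ with $\hs\in C\subseteq\calH_\Delta$, and tries to estimate all error differences in $C$ to within $\Delta/4$. It must decide how much coverage to buy at each point without knowing $D_X$, $\hs$ or the noise. Three techniques make this possible.

\subsubsection*{Key Technique 1: A Committee of Poorly Measured Classifiers}

Each step has an observable \emph{charge}, which accounts for the uncertainty that the step adds. We keep a weighted committee on $C$ and assign the charge to the classifiers that dissent from its majority vote. Their weights go up, so the committee concentrates on the classifiers that have been measured worst. If $p_t$ is the minority weight at step $t$, it then suffices to control the sum of the charges weighted by $p_t$. This sum also certifies the accuracy of the round.

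\subsubsection*{Key Technique 2: Capped Importance Sampling with Learned Imputation}

We interleave logged and online examples at random, and discard logged labels beyond the cap in $z_0$. Every label is first imputed and then corrected by importance weighting. At covered points, only wrong imputations cause estimation error, through either variance or confounding bias. The cap makes the bias term comparable to the variance term, so one charge pays for both. The imputations are learned online, at nearly the cost of imputing with $\hs$.

\subsubsection*{Key Technique 3: A Self-Tuning Coverage Target}

At a point of minority weight $p$, we aim for the coverage $\min\{\sqrt{Bp},\,1\vee Ap\}$ and buy only what the log does not supply. Coverage $1\vee Ap$ suffices because the total noise is limited, while $\sqrt{Bp}$ is the right allocation for labels of constant variance. Each charge is booked to one of three accounts: $\mathsf S$ if the stream cannot usefully add coverage, $\mathsf A$ if coverage $1\vee Ap$ was reached, and $\mathsf B$ otherwise. The parameters $A$ and $B$ double when their accounts grow too fast.

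\subsection{Algorithm}

Given $\epsilon\in(0,\frac12]$ and $\delta\in(0,1)$, set
\[
K=\Big\lceil\log_2\frac1\epsilon\Big\rceil,\quad
L=\Big\lceil\ln\frac{52K|\calH|}{\delta}\Big\rceil,\quad
\Lambda=12\kappa KL,\quad
m_j=\Big\lfloor\frac{2^jm}{\Lambda}\Big\rfloor,\quad
n_j=\Big\lfloor\frac{2^jn}{\Lambda}\Big\rfloor .
\]
Algorithm~\ref{alg:main} halves $\Delta$ after each successful round, and repeats a failed round with more data. If no target accuracy is given, one takes $\epsilon=1/(m+n)$. Should the log or the stream run out, the algorithm goes directly to its output step. It takes $O(|\calH|)$ operations per example.

\begin{algorithm}[ht]
\caption{Active Learning from a Possibly Confounded Log}\label{alg:main}
\begin{algorithmic}[1]
\State $C\gets\calH$; $k\gets0$; $j\gets0$; $\text{credit}\gets4K$.
\While{$k<K$ and $2^j\le\text{credit}$}
\State $\text{credit}\gets\text{credit}-2^j$. Run \textsc{Round}$(C,2^{-k},m_j,n_j)$ on unused examples.
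\State If it returns a set $C'$, put $C\gets C'$, $k\gets k+1$, $j\gets0$. If it fails, put $j\gets j+1$.
\EndWhile
\State Output any $\hat h\in C$ and the certificate $\hat\epsilon=2^{-k}$.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:round}, the accounts $\mathsf S,\mathsf A,\mathsf B$ have \emph{scales} $1,A,B$ respectively. Each has a balance and its own imputation weights on $C$. To \emph{reset} an account is to set its balance to zero and its weights to one. Its \emph{age} is the number of steps since its last reset, whichever accounts those steps were booked to.

\begin{algorithm}[ht]
\caption{\textsc{Round}$(C,\Delta,m',n')$}\label{alg:round}
\begin{algorithmic}[1]
\State If $m'+n'<\kappa/\Delta$, fail. Define $z_0,z_1,\bar z$ as in Section~\ref{sec:coverage}.
\State $T\gets\kappa L(m'+n')$; $\lambda\gets\frac1{\Delta(m'+n')}$; $A,B\gets1$; $\pi_1\gets$ uniform on $C$. Reset all accounts.
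\For{$t=1,\dots,T$}
\State With probability $\frac{m'}{m'+n'}$ take $X_t$ from the log; otherwise take it from the stream.
\State $c_t\gets$ majority label of $\pi_t$ at $X_t$; $I_t(h)\gets\One\{h(X_t)\ne c_t\}$; $p_t\gets\sum_h\pi_t(h)I_t(h)$.
\State $r_t\gets\min\{\sqrt{Bp_t},\,1\vee Ap_t\}$.
\State $\zeta_t\gets z_0(X_t)\vee\min\{r_t,z_1\}$ if $\min\{r_t,z_1\}\ge1$; otherwise $\zeta_t\gets z_0(X_t)$.
\State Select account $\mathsf S$ if $\zeta_t=\bar z(X_t)$ or $\bar z(X_t)<1$; else $\mathsf A$ if $\zeta_t\ge1\vee Ap_t$; else $\mathsf B$.
\State $\hat Y_t\gets$ majority label at $X_t$ under that account's weights; $\sigma_t\gets$ its scale.
\State For a logged example with a revealed label, keep the label with probability $\frac{z_0(X_t)}{\Delta m'Q_0(X_t)}$.
\State For an online example, query the label with probability $(\zeta_t-z_0(X_t))/z_1$.
\State $O_t\gets\One\{\text{a label was kept or queried}\}$.
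\If{$\zeta_t<1$}
\State $\tilde Y_t\gets\hat Y_t$; \ $u_t\gets\lambda$.
\Else
\State $\tilde Y_t\gets\hat Y_t+\frac{O_t}{\lambda\zeta_t}(Y_t-\hat Y_t)$; \ $u_t\gets O_t\One\{\hat Y_t\ne Y_t\}/\zeta_t^2$; \ $b_t\gets O_t\sigma_tp_t/\zeta_t^2$.
\State If $O_t=1$, multiply the account's weight of each $h$ with $h(X_t)\ne Y_t$ by $1-b_t/2$.
\EndIf
\State Add $p_tu_t$ to the account's balance. Set $\pi_{t+1}(h)\propto\pi_t(h)\big(1+I_t(h)(u_t+\lambda^2)\big)$.
\State For each of $\mathsf A,\mathsf B$: if $\text{balance}>\frac{7L}{\text{scale}}+\frac{6L}{T}\cdot\text{age}$, double its scale and reset it.
\EndFor
\State If $P:=\sum_tp_t(u_t+\lambda^2)>64L$, fail.
\State $\hat l(h)\gets\frac1{2T}\sum_t(1-h(X_t)\tilde Y_t)$. Return $\{h\in C:\hat l(h)\le\min_{g\in C}\hat l(g)+\Delta/4\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}\label{sec:analysis}

We begin with the error of the output. Write $w(x)=mQ_0(x)+n$.

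\begin{thm}\label{thm:error}
There is an absolute constant $c_0$ such that, with probability at least $1-\delta$, the following hold.
\begin{enumerate}
\item[(a)] $l(\hat h)\le\nu+\hat\epsilon$.
\item[(b)] If $2^{-k}$ is attainable with $(m_0,n_0)$ for every $0\le k<K$, then $\hat\epsilon\le\epsilon$.
\item[(c)] For every $\omega\in(0,m+n]$, we have $\hat\epsilon\le\epsilon\vee c_0\mathcal E_\omega$, where
\[
\mathcal E_\omega=\sqrt{L\,\E\Big[\frac vw\One\{w\ge\omega\}\Big]}+\frac L\omega+\Pr(w(X)<\omega)+\E[\gamma v].
\]
\end{enumerate}
\end{thm}

The number of queries is governed by the following coefficient.

\begin{defn}\label{def:Gamma}
Fix $(\Delta,m',n')$. Let $R=\{x\in\DIS(\calH_\Delta):z_0(x)<z_1\}$ if $z_1\ge1$, and $R=\emptyset$ otherwise. Put $\nu_R=\E[v\One_R]$ and $A^\star=2\kappa\nu_R/\Delta$. Define
\[
F(x,p;A,B)=\One\{x\in R,\ z_0(x)<1\vee Ap\}\cdot\min\Big\{\frac{p}{1\vee z_0(x)},\ \sqrt{\frac pB},\ \frac{1\vee Ap}{B}\Big\}
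\]
and $\Psi(B)=\sup_\pi\E F(X,p_\pi(X);A^\star,B)$, where $\pi$ ranges over distributions on $\calH_\Delta$. The \emph{query coefficient} is
\[
\Gamma(\Delta;m',n')=\sup\{B\ge1:\Psi(B)>\Delta/\kappa\},\qquad\text{with }\sup\emptyset=0.
\]
\end{defn}

Informally, $\Psi(B)$ is the amount of label mass that can be moved in favor of a random nearly optimal classifier without the log or $B$ queries revealing it. Since $\Psi(B)\le B^{-1/2}$, we always have $\Gamma\le\kappa^2/\Delta^2$. For comparison, the coefficient of~\cite{YCJ19} is\footnote{We read two quantities of~\cite{YCJ19} as the proof of its Theorem~6 uses them. The propensity threshold in $\tilde\theta$ is $2n/m$, and the clipping ratio $\xi$ bounds the ratio in every epoch. The printed definitions have $n/(2m)$ and a minimum over epochs.}
\[
\tilde\theta=\sup_{r>2\nu}\frac1r\Pr\big(X\in\DIS(\{h:\E d_h\le r\}),\ mQ_0(X)\le2n\big).
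\]

\begin{thm}\label{thm:labels}
On the event of Theorem~\ref{thm:error}, the following also hold.
\begin{enumerate}
\item[(a)] If $2^{-k}$ is attainable with $(m_0,n_0)$ for every $0\le k<K$, the number of queries is at most
\[
5L\sum_{k=0}^{K-1}\Gamma(2^{-k};m_0,n_0).
\]
\item[(b)] If $\gamma\equiv0$, then with no attainability assumption the number of queries is at most
\[
c_1\tilde\theta\cdot\big(n\nu+\min\{KL,\ n\Pr(mQ_0(X)\le2n)\}\big),
\]
where $c_1$ is an absolute constant.
\end{enumerate}
\end{thm}

We next show that neither $U$ nor $\Gamma$ can be improved. Since the data may be insufficient, we allow a competing learner to abstain. It is \emph{$(\epsilon,\delta)$-reliable} if, for every distribution and every propensity satisfying~\eqref{eq:sens}, the probability that it outputs a classifier with excess error above $\epsilon$ is at most $\delta$. Algorithm~\ref{alg:main} is reliable if it abstains when $\hat\epsilon>\epsilon$.

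A learner designed for one distribution can have the labels built into it (Example~\ref{ex:pad}). We therefore ask it to work on a neighborhood of $D$.

\begin{defn}\label{def:pad}
For $s,f:\calX\to[0,1]$ with $\E s\le2\nu$, the \emph{padding} $D_{s,f}$ is the probability distribution proportional to
\[
D(dx,y)+8\kappa\big(s(x)+f(x)\One\{y=\hs(x)\}\big)D_X(dx).
\]
Its log is generated with the unconfounded propensity $(1-\gamma(x)/2)Q_0(x)$.
\end{defn}

A padding adds some examples labeled by a fair coin and some labeled by $\hs$. The normalizing constant lies in $[1,25\kappa]$. Hence $\hs$ stays optimal, the marginal density and the optimal error change by at most constant factors, and no excess error shrinks by more than a constant factor. The class $\calH$ and the functions $Q_0,\gamma$ are unchanged.

\begin{thm}\label{thm:lower}
Fix any $\calH,D,Q_0,\gamma$, any $\Delta\in(0,1]$ and $\delta\le\frac18$, and put $\ell=\frac1{100}\ln\frac1{4\delta}$. Consider a $(\frac{\Delta}{50\kappa},\delta)$-reliable learner with $m$ logged and $n$ online examples that outputs a classifier with probability at least $\frac34$ on every padding of $D$. Let $m'\ge m/\ell$.
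\begin{enumerate}
\item[(a)] For every $n'\ge n/\ell$, we have $U(\Delta;m',n')\le\Delta/\kappa$.
\item[(b)] For every $n'\ge0$, the supremum over paddings of its expected number of queries is at least $\frac\ell\kappa\,\Gamma(\Delta;m',n')$.
\end{enumerate}
\end{thm}

When $\gamma\equiv0$, the paddings in the proof also increase the variance term $\E[v/(m'Q_0+n')]$ by at most a constant factor. So the lower bound does not come from worsening the parameters used in~\cite{YCJ19}. Combining the three theorems gives local optimality in all three resources at once.

\begin{cor}\label{cor:comp}
Suppose that some $(\frac{\epsilon}{50\kappa},\frac18)$-reliable learner uses $m_*$ logged and $n_*$ online examples, with $m_*+n_*\ge1/\epsilon$. Suppose that on every padding of $D$ it outputs a classifier with probability at least $\frac34$ and makes at most $N_*$ queries in expectation. If $m\ge\kappa\Lambda m_*$ and $n\ge\kappa\Lambda n_*$, then on $D$, under any propensity satisfying~\eqref{eq:sens}, with probability at least $1-\delta$ Algorithm~\ref{alg:main} has $l(\hat h)\le\nu+\epsilon$ and makes at most $725\kappa KL\,N_*$ queries.
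\end{cor}

\subsection{Discussion}\label{sec:discussion}

Two simple estimates relate $\Gamma$ to familiar quantities.

\begin{prop}\label{prop:compare}
Let $d_R=\max_{h\in\calH_\Delta}\E[d_h\One_R]$, which is at most $\min\{2\nu+\Delta,\Pr(R)\}$. Let
$\rho_R=\Delta^{-2}\inf_{\varphi}\max_{h\in\calH_\Delta}\E[d_h\One_R/\varphi]$, where the infimum is over positive $\varphi$ with $\E\varphi=1$. Then
\[
\Gamma(\Delta;m',n')\le\min\Big\{\frac{\kappa\Pr(R)}{\Delta}+\frac{2\kappa^2\nu_Rd_R}{\Delta^2},\ \ \kappa^2\rho_R\Big\}.
\]
\end{prop}

In the first two comparisons below, take $\gamma\equiv0$ and $\epsilon=1/(m+n)$, and let $M$ be the final clipping threshold of~\cite{YCJ19}. Its definition gives $\Pr(w(X)<\frac{m+n}M)=O(\frac{ML}{m+n})$.

\begin{itemize}
\item \emph{Error.} With $\omega=(m+n)/M$, Theorem~\ref{thm:error}(c) gives the bound of~\cite[Theorem~4]{YCJ19} without its term in $M^2/(m+n)^{3/2}$. Our logarithm $L$ includes an additive $\log\log(m+n)$. Part~(b) is finer, because it counts noise only where a nearly optimal classifier differs from $\hs$.

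\item \emph{Labels.} The minimum in Theorem~\ref{thm:labels}(b) is $O(KL\frac{nM}{m+n})$. This is immediate if $M\ge\frac{m+n}{3n}$; otherwise $mQ_0\le2n$ implies $w<\frac{m+n}{M}$. The ratio $\frac{nM}{m+n}$ is the factor $\frac{\xi}{\alpha q_0+1}$ of~\cite[Theorem~6]{YCJ19} at the last epoch. We thus recover that bound without its two middle terms, with $\log(m+n)$ in place of $\log n$.

\item \emph{Polynomial gains.} The quadratic term in Proposition~\ref{prop:compare} has no disagreement coefficient, as in~\cite{H25}, and involves only the poorly logged region. Likewise $\rho_R$ is the design value of~\cite{KZJJ21,CXFJJ21} at scale $\Delta$, restricted to that region. In Example~\ref{ex:sep}, our algorithm uses $\tilde O(\epsilon^{-1})$ labels. There the bound of~\cite{YCJ19} is $\Omega(\epsilon^{-5/3})$, and both $\nu^2/\epsilon^2$ and the design value are $\Omega(\epsilon^{-4/3})$.

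\item \emph{Confounding.} The same $\gamma$ appears in the upper and lower bounds. The tolerable level of confounding can be far above what the bias bound $\E[\gamma v]\le\epsilon$ suggests (Example~\ref{ex:conf}).

\item \emph{What is not tight.} Corollary~\ref{cor:comp} loses a factor $O(KL)$. The factor $\log|\calH|$ cannot simply be deleted from Theorem~\ref{thm:labels}(a): we have $\Gamma\le\kappa^2/\Delta^2$, while without a log the class of all labelings of $d$ points needs $\Omega(d/\epsilon^2)$ queries~\cite{BDL09}. Our lower bounds concern reliable learners with output in $\calH$. Learners that are promised a noise bound, or that may output other classifiers, can sometimes do better.
\end{itemize}

\section{Conclusion}

Two explicit quantities determine, locally and up to logarithmic factors, which accuracy a log and a stream can support and how many labels it costs. Bounded hidden confounding acts on both as a cap on the coverage of the log. A single-pass algorithm attains both bounds with no knowledge of the distribution. It remains open to replace $\log|\calH|$ by a sharp instance-dependent quantity, and to treat propensities that are not known to within a constant factor.

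\appendix

\section{Preliminaries}

\subsection{Elementary Facts}

\begin{fact}\label{fact:mart}
Let $(W_t)$ be an adapted sequence, and let $\E_t$ denote expectation given the past. Each of the following holds with probability at least $1-e^{-L}$, simultaneously for all partial sums.
\begin{enumerate}
\item[(i)] If $W_t\in[0,1]$, then $\sum W_t\le2\sum\E_tW_t+L$.
\item[(ii)] If $W_t\in[0,1]$, then $\sum\E_tW_t\le2\sum W_t+2L$.
\item[(iii)] If $|W_t|\le1$, then $\sum(W_t-\E_tW_t)\le\sum\E_tW_t^2+L$.
\end{enumerate}
\end{fact}

\begin{proof}
We have $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$, and $e^x\le1+x+x^2$ on $[-1,1]$. So the exponentials of $\sum(W_t-2\E_tW_t)$, $\sum(\frac12\E_tW_t-W_t)$ and $\sum(W_t-\E_tW_t-\E_tW_t^2)$ are supermartingales in the respective cases. Apply Ville's maximal inequality.
\end{proof}

\begin{fact}[Weighted Majority~\cite{LW94}]\label{fact:wm}
Start with unit weights on a set $C$ with $\hs\in C\subseteq\calH$. At each step predict by weighted majority, then multiply the weight of every wrong classifier by $1-b_t/2$, where $b_t\in[0,1]$. Let $\mu_t$ and $\mu_t^\star$ indicate a mistake of the prediction and of $\hs$. Then $\sum b_t\mu_t\le4L+3\sum b_t\mu_t^\star$.
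\end{fact}

\begin{proof}
The final total weight is at most $|C|\exp(-\frac14\sum b_t\mu_t)$. Since $1-b/2\ge2^{-b}$ on $[0,1]$, the final weight of $\hs$ is at least $2^{-\sum b_t\mu_t^\star}$. Take logarithms and use $\ln|C|\le L$ and $4\ln2<3$.
\end{proof}

\subsection{Facts on a Single Round}\label{app:round}

Here and in Appendices~\ref{app:dev} and~\ref{app:tech}, fix a round with $\hs\in C\subseteq\calH_\Delta$ that passes its first line, and condition on everything before it. For the analysis, extend the log and the stream to infinite i.i.d.\ sequences. We show later that the extension is not used. Write $U$ and $\Gamma$ for the values at $(\Delta;m',n')$. From the definitions,
\begin{equation}\label{eq:basic}
\lambda\le\frac1\kappa,\qquad \lambda T=\frac{\kappa L}{\Delta},\qquad z_0(X_t)\le\zeta_t\le\bar z(X_t)\le\frac1\lambda,\qquad p_t\le\min\{\tfrac12,\,p_{\pi_t}(X_t)\}.
\end{equation}
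Call step $t$ \emph{covered} if $\zeta_t\ge1$. Put $\mu_t=\One\{\hat Y_t\ne Y_t\}$ and $\mu_t^\star=\One\{\hs(X_t)\ne Y_t\}$.

Let $\calF_t$ contain everything before step $t$, including unobserved labels. Let $\calG_t$ contain in addition $(X_t,Y_t)$, but not the source of this example. Given $\calF_t$, the pair $(X_t,Y_t)$ has law $D$ and is independent of its source. The quantities $c_t,p_t,\zeta_t,\hat Y_t$ and the selected account depend only on $\calF_t$ and $X_t$.

Given $\calG_t$, a label is queried with probability $\lambda(\zeta_t-z_0)$, and a logged label is kept with probability $\lambda z_0q/Q_0$ (zero if $Q_0=0$). Here all functions are evaluated at the current example. Let $o_t=\E[O_t\mid\calG_t]$. By~\eqref{eq:sens}, $0\le\lambda\zeta_t-o_t\le\lambda\gamma z_0$. Since $\gamma\le\frac12$ and $\gamma z_0\le2$,
\begin{equation}\label{eq:obs}
\tfrac12\lambda\zeta_t\le o_t\le\lambda\zeta_t,\qquad \lambda\zeta_t-o_t\le2\lambda .
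\end{equation}
The upper bounds use the logging mechanism only through~\eqref{eq:obs}.

\begin{lem}\label{lem:point}
Let $A,B$ be the current scales at step $t$, and write $F_t=F(X_t,p_t;A,B)$.
\begin{enumerate}
\item[(a)] If the account is $\mathsf A$ or $\mathsf B$ and $p_t>0$, then $X_t\in R$.
\item[(b)] If the account is $\mathsf B$, then $p_t/(1\vee\zeta_t)=F_t$.
\item[(c)] Always $\sigma_tp_t\le(1\vee\zeta_t)^2$. Hence $\sigma_tp_tu_t\le1$, and $b_t\le1$ at covered steps.
\item[(d)] Always $\zeta_t-z_0(X_t)\le BF_t$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $z_0$ and $\bar z$ for their values at $X_t$.

(a) Outside $\mathsf S$ we have $z_0\le\zeta_t<\bar z$ and $\bar z\ge1$. Thus $z_1=\bar z\ge1$ and $z_0<z_1$. Also $p_t>0$ implies $X_t\in\DIS(C)\subseteq\DIS(\calH_\Delta)$.

(b) In $\mathsf B$ we have $z_1\ge1$, $\zeta_t<z_1$ and $z_0\le\zeta_t<1\vee Ap_t$. If $r_t<1$, then $\zeta_t=z_0$. If $r_t\ge1$, then $\zeta_t=z_0\vee r_t$. In both cases $r_t<1\vee Ap_t$, so $r_t=\sqrt{Bp_t}$ and
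\[
1\vee\zeta_t=1\vee z_0\vee\sqrt{Bp_t}.
\]
Hence $p_t/(1\vee\zeta_t)$ is the minimum of the first two terms in the definition of $F$. The third term is larger than the second. If $p_t>0$, the indicator in $F$ equals one by (a); if $p_t=0$, both sides vanish.

(c) The first claim is trivial in $\mathsf S$. It follows from $\zeta_t\ge1\vee Ap_t$ in $\mathsf A$, and from the last display in $\mathsf B$. Also $u_t\le(1\vee\zeta_t)^{-2}$.

(d) Suppose $\zeta_t>z_0$. Then $\zeta_t=\min\{r_t,z_1\}\ge1$. So $p_t>0$, $X_t\in R$ and $z_0<r_t\le1\vee Ap_t$. From $r_t^2\le Bp_t$ we get $r_t/B\le p_t/r_t\le p_t/(1\vee z_0)$. Therefore $BF_t=r_t\ge\zeta_t$.
\end{proof}

Appendices~\ref{app:dev} and~\ref{app:tech} apply Fact~\ref{fact:mart} at most $6|\calH|$ and $7$ times respectively, to sequences specified at the start of the round. Call the round \emph{good} if all these conclusions hold. This has probability at least $1-13|\calH|e^{-L}$.

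\subsection{Lower Bound Techniques}

A perturbation that is large on average over a prior may be much larger for some classifiers than for others. The next lemma equalizes it.

\begin{lem}\label{lem:balance}
Let $\pi$ be a distribution on $\calH_\Delta$, let $f_0:\calX\to[0,1]$, and put $G_0=\E[p_\pi f_0]$. There are a distribution $\pi'$ on $\calH_\Delta$ and a function $0\le f\le f_0$ such that $p_{\pi'}f\le p_\pi f_0$ everywhere, and $G_0/2\le\E[d_hf]\le G_0$ for every $h$ in the support of $\pi'$.
\end{lem}

\begin{proof}
Write $p=p_\pi$. Let $\pi'$ maximize $\E[\One\{p>0\}f_0\,p\ln(p+p_{\pi'})]$ over distributions on $\calH_\Delta$. This objective is smooth because $p$ takes finitely many values. Put $f=f_0p/(p+p_{\pi'})$ where $p>0$, and $f=0$ elsewhere. The two pointwise inequalities are immediate.

The partial derivative of the objective in $\pi'(h)$ is $\E[d_hf]$. By optimality it is at most $G:=\E[p_{\pi'}f]$ for every $h$, with equality on the support of $\pi'$. Averaging over $\pi$ gives $\E[pf]\le G$. Since $\E[pf]+G=G_0$, we get $G_0/2\le G\le G_0$.
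\end{proof}

\section{Deviation Bounds}\label{app:dev}

\begin{lem}\label{lem:sound}
If a good round returns a set $C'$, then $\hs\in C'\subseteq\calH_{\Delta/2}$.
\end{lem}

\begin{proof}
\emph{The committee.} Let $J(h)=\sum_tI_t(h)(u_t+\lambda^2)$. Start the unnormalized committee weights at one. Step $t$ multiplies their sum by $1+p_t(u_t+\lambda^2)$, so the final sum is at most $|C|e^P$. Since $\ln(1+x)\ge x/2$ on $[0,2]$, the final weight of $h$ is at least $e^{J(h)/2}$. As $P\le64L$,
\begin{equation}\label{eq:load}
J(h)\le2L+2P\le130L\qquad\text{for all }h\in C.
\end{equation}

\emph{Missing labels.} Let $\bar l(h)=\frac1T\sum_t\One\{h(X_t)\ne Y_t\}$ and
\[
G(h)=\sum_tI_t(h)\,c_tY_t\mu_t\Big(\lambda-\One\{\zeta_t\ge1\}\frac{O_t}{\zeta_t}\Big).
\]
Using $h(X_t)=c_t(1-2I_t(h))$ and $Y_t-\hat Y_t=2Y_t\mu_t$, we obtain
\begin{equation}\label{eq:ident}
\lambda T\big[(\hat l-\bar l)(h)-(\hat l-\bar l)(\hs)\big]=-2\big(G(h)-G(\hs)\big).
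\end{equation}
An uncovered step contributes at most $I_t(h)\lambda=I_t(h)u_t$ to $|G(h)|$. At a covered step, put $\varsigma_t=I_t(h)c_tY_t\mu_t\in\{0,\pm1\}$, which is $\calG_t$-measurable. Such a step contributes
\[
\varsigma_t\Big(\lambda-\frac{o_t}{\zeta_t}\Big)+\varsigma_t\frac{o_t-O_t}{\zeta_t}.
\]
By~\eqref{eq:obs}, $0\le\lambda-o_t/\zeta_t\le2\lambda/\zeta_t\le4o_t/\zeta_t^2$. Conditioning on $\calG_t$, apply Fact~\ref{fact:mart}(iii) to $\pm\varsigma_tO_t/\zeta_t$ and Fact~\ref{fact:mart}(ii) to $|\varsigma_t|O_t/\zeta_t^2=I_t(h)u_t$. With sums over covered steps, their total contribution has absolute value at most
\[
5\sum|\varsigma_t|\frac{o_t}{\zeta_t^2}+L\le10\sum I_t(h)u_t+11L .
\]
Hence $|G(h)|\le10J(h)+11L\le1311L$.

\emph{Sampling error.} Conditioning on $\calF_t$, apply Fact~\ref{fact:mart}(iii) to $\pm\lambda(\One\{h(X_t)\ne Y_t\}-\mu_t^\star)$ and Fact~\ref{fact:mart}(ii) to $\lambda^2d_h(X_t)$. Since $d_h(X_t)\le I_t(h)+I_t(\hs)$,
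\[
\lambda T\big|\bar l(h)-\bar l(\hs)-(l(h)-\nu)\big|\le\lambda^2T\,\E d_h+L\le2J(h)+2J(\hs)+3L\le523L .
\]

Combining this with~\eqref{eq:ident} and $\lambda T=\kappa L/\Delta$ gives, for all $h\in C$,
\[
\big|\hat l(h)-\hat l(\hs)-(l(h)-\nu)\big|\le\frac{4\cdot1311+523}{\kappa}\Delta\le\frac\Delta4 .
\]
Thus $\hat l(\hs)\le\min_C\hat l+\Delta/4$, and every $h\in C'$ has $l(h)-\nu\le\Delta/2$.
\end{proof}

\section{Technical Lemmas for the Query Strategy}\label{app:tech}

\begin{lem}\label{lem:complete}
If $\Delta$ is attainable with $(m',n')$, a good round does not fail.
\end{lem}

\begin{proof}
We bound the four parts of $P$.

\emph{Accounts $\mathsf A$ and $\mathsf B$.} Consider a maximal period of $i$ steps during which one of these accounts has scale $\sigma$. Its balance was within the threshold before the last step of the period. By Lemma~\ref{lem:point}(c), that step adds at most $1/\sigma$. So the period contributes at most $8L/\sigma+6Li/T$. The scales are $1,2,4,\dots$ and the lengths sum to $T$. Each of the two accounts therefore contributes at most $22L$ to $\sum p_tu_t$.

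\emph{Account $\mathsf S$.} At its uncovered steps, $\bar z(X_t)<1$ and $p_tu_t=\lambda p_t$. At its covered steps, $\zeta_t=\bar z(X_t)$ and $p_tu_t=b_t\mu_t$. Let $W_t$ equal $\lambda p_t$ at the former steps, $b_t\mu_t^\star$ at the latter, and zero outside $\mathsf S$. By~\eqref{eq:basic} and~\eqref{eq:obs}, $\E[W_t\mid\calF_t]\le\lambda\E[p_{\pi_t}\psi]\le\lambda U$. Attainability gives $\lambda TU\le L$. By Facts~\ref{fact:wm} and~\ref{fact:mart}(i), this account contributes at most
\[
4L+3\sum W_t\le4L+3(2\lambda TU+L)\le13L .
\]

\emph{The terms $\lambda^2p_t$.} By~\eqref{eq:basic}, $\lambda v\le\psi$. For $h\in\calH_\Delta$ we therefore have
\[
\lambda\E d_h=\lambda(l(h)-\nu)+2\lambda\E[d_hv]\le\lambda\Delta+2U\le3\Delta/\kappa .
\]
Fact~\ref{fact:mart}(i) gives $\sum\lambda^2p_t\le6\lambda T\Delta/\kappa+L=7L$.

In total, $P\le(22+22+13+7)L=64L$.
\end{proof}

\begin{lem}\label{lem:queries}
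A good round reads at most $3\kappa Lm'$ logged and $3\kappa Ln'$ online examples. Whether or not it fails, it makes at most $\min\{5L\Gamma,\ 3\kappa Ln'\Pr(R)\}$ queries.
\end{lem}

\begin{proof}
If $m'=0$, no logged example is read. Otherwise $m'\ge1$, and Fact~\ref{fact:mart}(i) bounds their number by $2\kappa Lm'+L\le3\kappa Lm'$. The same argument applies to the stream.

Let $\bar A$ and $\bar B$ be the smallest elements of $\{1,2,4,\dots\}$ with $\bar A\ge\kappa\nu_R/\Delta$ and $\Psi(\bar B)\le\Delta/\kappa$. We use $\lambda\Delta/\kappa=L/T$ repeatedly.

\emph{The scale $A$ never exceeds $\bar A$.} Let $W_t=b_t\mu_t^\star$ at steps booked to $\mathsf A$ while $A=\bar A$, and $W_t=0$ otherwise. At such steps $\E[b_t\mid\calG_t]\le\lambda\bar Ap_t/\zeta_t\le\lambda\One_R(X_t)$, by~\eqref{eq:obs} and Lemma~\ref{lem:point}(a). Thus $\E[W_t\mid\calF_t]\le\lambda\nu_R\One\{A=\bar A\}$. Apply Fact~\ref{fact:wm} from the reset at which $A$ became $\bar A$, and then Fact~\ref{fact:mart}(i). At age $i$ the balance is
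\[
\frac1{\bar A}\sum b_t\mu_t\le\frac{4L+3(2\lambda\nu_Ri+L)}{\bar A}\le\frac{7L}{\bar A}+\frac{6Li}T .
\]
So $A$ is not doubled again.

Both $F$ and $BF$ are nondecreasing in $p$ and $A$, and $BF$ is nondecreasing in $B$. Since $\bar A\le1\vee A^\star$, we have $1\vee\bar Ap\le1\vee A^\star p$ for $p\le1$. Hence, whenever $A\le\bar A$ and $B\le\bar B$,
\begin{equation}\label{eq:BF}
\E[\lambda BF_t\mid\calF_t]\le\lambda\bar B\,\Psi(\bar B)\le\bar BL/T .
\end{equation}

\emph{The scale $B$ never exceeds $\bar B$.} Let $W_t=\bar Bp_tu_t$ at steps booked to $\mathsf B$ while $B=\bar B$ and $A\le\bar A$, and $W_t=0$ otherwise. By Lemma~\ref{lem:point}(c), $W_t\le1$. By~\eqref{eq:obs}, $\E[u_t\mid\calG_t]\le\lambda/(1\vee\zeta_t)$. Lemma~\ref{lem:point}(b) and~\eqref{eq:BF} then give $\E[W_t\mid\calF_t]\le\One\{B=\bar B\}\bar BL/T$. By Fact~\ref{fact:mart}(i), the balance at age $i$ is at most $L/\bar B+2Li/T$. So $B$ is not doubled again.

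\emph{Queries.} If $\bar B=1$, then $r_t\le\sqrt{1/2}<1$ throughout, and nothing is queried. Suppose $\bar B\ge2$. Then $\Psi(\bar B/2)>\Delta/\kappa$, so $\Gamma\ge\bar B/2\ge1$ and $\Pr(R)>\Delta/\kappa$. As $R\ne\emptyset$ forces $\Delta n'\ge1$, we also have $\kappa n'\Pr(R)\ge1$.

Let $W_t$ indicate a query made while $A\le\bar A$ and $B\le\bar B$. By Lemma~\ref{lem:point}(d) and~\eqref{eq:BF}, $\E[W_t\mid\calF_t]\le\bar BL/T$. Only online examples in $R$ are queried, so this mean is also at most $\frac{n'}{m'+n'}\Pr(R)$. By Fact~\ref{fact:mart}(i), the number of queries is at most $2\min\{\bar BL,\kappa Ln'\Pr(R)\}+L$. This gives both bounds.
\end{proof}

\section{Proofs for Section~\ref{sec:analysis}}

\subsection{Upper Bounds}

There are at most $4K$ rounds, and initially $\hs\in C=\calH_1$. A round that fails at its first line reads no data. By induction, Lemma~\ref{lem:sound} and a union bound, with probability at least $1-52K|\calH|e^{-L}\ge1-\delta$ all other rounds are good and $\hs\in C\subseteq\calH_{2^{-k}}$ holds throughout. We work on this event.

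The credit rule gives $\sum2^j\le4K$, where the sum is over all rounds. Therefore
\begin{equation}\label{eq:supply}
\sum3\kappa Lm_j\le m,\qquad\sum3\kappa Ln_j\le n .
\end{equation}
By Lemma~\ref{lem:queries}, the data do not run out.

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Part (a) follows from $C\subseteq\calH_{2^{-k}}$. In part (b), Lemma~\ref{lem:complete} shows that all $K$ rounds succeed with $j=0$.

For (c), put $c_0=96\kappa^2$, $\epsilon_1=c_0\mathcal E_\omega$ and $\eta=2\kappa\mathcal E_\omega/L$. Note that $\eta\omega\ge2\kappa$. For each $k<K$ with $\Delta=2^{-k}\ge\epsilon_1$, let $j(k)$ be the least $j\ge0$ with $2^j\ge K\epsilon_1/(4\Delta)$. We claim that $\Delta$ is attainable with $(m',n')=(m_{j(k)},n_{j(k)})$.

We have $\Delta2^{j(k)}/\Lambda\ge\eta$, so $\Delta m'\ge\eta m-1$ and $\Delta n'\ge\eta n-1$. In particular $\Delta(m'+n')\ge2\kappa-2\ge\kappa$. Where $w\ge\omega$,
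\[
\Delta m'Q_0\vee z_1\ge\frac{\eta w}2-1\ge\frac{\eta w}4,\qquad\text{so}\qquad\bar z\ge\min\Big\{\frac{\eta w}4,\frac2\gamma\Big\}\ge1 .
\]
Since $\E[\frac vw\One\{w\ge\omega\}]\le\mathcal E_\omega^2/L$, it follows that
\[
U\le\Pr(w(X)<\omega)+\frac4\eta\E\Big[\frac vw\One\{w\ge\omega\}\Big]+\frac12\E[\gamma v]\le2\mathcal E_\omega\le\frac\Delta\kappa .
\]
This proves the claim.

By Lemma~\ref{lem:complete}, level $k$ is completed using at most $2^{j(k)+1}\le2+K\epsilon_12^k$ credits. The sum over the levels considered is at most $2K+2K$, so all of them are completed. Hence $\hat\epsilon\le\epsilon\vee\epsilon_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
In (a) there is one round per level, with $j=0$. Sum the first query bound of Lemma~\ref{lem:queries}.

For (b), consider any round and any $x\in R$. Then $n_j\ge1$ and $m_jQ_0(x)<n_j$, so
\[
\frac{2^j}\Lambda mQ_0(x)\le n_j+1\le2n_j\le\frac{2^j}\Lambda\,2n .
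\]
Thus $R\subseteq\{mQ_0\le2n\}$. Every $h\in\calH_\Delta$ has $\E d_h\le2\nu+\Delta$, so $\Pr(R)\le\tilde\theta(2\nu+\Delta)$. By Lemma~\ref{lem:queries} and~\eqref{eq:supply}, for any $r\ge0$ the rounds with $\Delta\le r$ make at most $\tilde\theta n(2\nu+r)$ queries in total.

First take $r=\kappa\Pr(mQ_0(X)\le2n)$. Rounds with $\Delta>r$ have $\Psi\le\Pr(R)\le\Delta/\kappa$. They have $\Gamma=0$ and make no queries.

Next take $r=\nu$. Rounds with $\Delta>\nu$ have $A^\star\le2\kappa$ and $\Psi(B)\le2\kappa\Pr(R)/B\le6\kappa\tilde\theta\Delta/B$. So $\Gamma\le6\kappa^2\tilde\theta$, and these rounds make at most $120\kappa^2\tilde\theta KL$ queries in total. The better of the two choices of $r$ gives (b).
\end{proof}

\subsection{Lower Bounds}

\begin{lem}\label{lem:change}
Take a learner and $m'$ as in Theorem~\ref{thm:lower}, and any $n'\ge0$. Let $\pi$ be a distribution on $\calH_\Delta$, let $s,f_0:\calX\to[0,1]$, and put $\iota=f_0/(f_0+s)$, with $0/0=0$. Suppose that
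\[
\E s\le2\nu,\qquad\E[p_\pi f_0]=\Delta/\kappa,\qquad z_0\iota\le1\ \text{everywhere}.
\]
\begin{enumerate}
\item[(i)] It cannot be that $n'\ge n/\ell$ and $z_1\iota\le1$ everywhere.
\item[(ii)] If $p_\pi f_0\iota\le1/B$ everywhere, then on some padding the learner makes at least $\ell B/\kappa$ queries in expectation.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\beta=8\kappa$ and take $\pi',f$ from Lemma~\ref{lem:balance}. Every $h$ in the support of $\pi'$ satisfies
\begin{equation}\label{eq:gain}
4\Delta\le\beta\,\E[d_hf]\le8\Delta .
\end{equation}

\emph{The instances.} The reference instance is $D_{s,f}$. Relative to $D_X$, its unnormalized densities for the labels $\hs(x)$ and $-\hs(x)$ are
\[
a^+=1-v+\beta(s+f),\qquad a^-=v+\beta s .
\]
Put $a=a^++a^-\in[1,25\kappa]$; the normalizing constant is $\E a$. For $h$ in the support of $\pi'$, let $\phi=\frac34\beta d_hf$. The alternative $D^h$ has densities $a^+-\phi$ and $a^-+\phi$. It has the same marginal as the reference.

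\emph{No answer is good for both.} Let $e(g)$ and $e_h(g)$ be the error of $g\in\calH$ minus that of $\hs$, multiplied by $\E a$, under the reference and under $D^h$ respectively. Then
\[
e(g)=l(g)-\nu+\beta\E[d_gf],\qquad e_h(g)=e(g)-\tfrac32\beta\E[d_gd_hf]\ge-\tfrac12e(g).
\]
By~\eqref{eq:gain}, $e_h(h)\le\Delta-\frac12\beta\E[d_hf]\le-\Delta$. Suppose $g$ has excess error at most $\Delta/(50\kappa)$ under the reference. Then $e(g)\le\Delta/2$, so $e_h(g)-e_h(h)\ge3\Delta/4$. Thus $g$ has excess error above $\Delta/(50\kappa)$ under $D^h$.

The learner outputs such a $g$ with probability at least $\frac34-\delta\ge\frac12$ under the reference. Under $D^h$, with any propensity satisfying~\eqref{eq:sens}, it does so with probability at most $\delta$. Let $\mathrm{KL}_h$ be the relative entropy of the law of its transcript under the reference with respect to that under $D^h$. By data processing,
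\begin{equation}\label{eq:klneed}
\mathrm{KL}_h\ge\tfrac12\ln\tfrac1\delta-\ln2=50\ell .
\end{equation}

\emph{Information in one label.} Let $\kl_h(x)$ be the corresponding relative entropy of the label at $x$. It is zero where $d_hf=0$. Elsewhere, $a^+-\phi\ge\frac14\beta(s+f)$ and $a^-+\phi\ge\frac34\beta(s+f)$. Bounding relative entropy by the $\chi^2$ divergence and using $f\le f_0$ gives
\begin{equation}\label{eq:onelabel}
a\,\kl_h\le\frac{\phi^2}{a^+-\phi}+\frac{\phi^2}{a^-+\phi}\le3\beta d_h\frac{f^2}{s+f}\le3\beta d_hf\iota .
\end{equation}

\emph{Information in the log.} We now choose the propensity of $D^h$. Let $\bar q=(1-\gamma/2)Q_0$ be that of the reference.

Consider a point where $z_0=2/\gamma$ and $\phi>0$. There $f/(s+f)\le\iota\le\gamma/2\le\frac14$. So $s>0$, $f/s\le2\gamma/3$, and $\phi/a^\pm\le\gamma/2$. Give the two labels the propensities
\[
\bar q\,\frac{a^+}{a^+-\phi}\qquad\text{and}\qquad\bar q\,\frac{a^-}{a^-+\phi}.
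\]
Both lie between $\frac{1-\gamma/2}{1+\gamma/2}Q_0\ge(1-\gamma)Q_0$ and $Q_0$, so~\eqref{eq:sens} holds. For each $y$, the probability $\Pr(Z=1,Y=y\mid X=x)$ is now the same under both instances. Logged examples at such points therefore carry no information.

At all other points keep the propensity $\bar q$. There either $\kl_h=0$, or $z_0=\Delta m'Q_0$ and so $m\bar q\le\ell z_0/\Delta$. The marginal density $a/\E a$ is at most $a$. By~\eqref{eq:onelabel} and~\eqref{eq:gain}, the whole log contributes at most
\[
\frac\ell\Delta\,\E[z_0\,a\,\kl_h]\le\frac{3\beta\ell}\Delta\,\E[d_hf\,z_0\iota]\le24\ell .
\]

\emph{Information in the queries.} The online instances have the same law in both cases. The chain rule and~\eqref{eq:klneed} give
\begin{equation}\label{eq:qneed}
\E_{\mathrm{ref}}\sum_{t\text{ queried}}\kl_h(X_t)\ge26\ell ,
\end{equation}
where $\E_{\mathrm{ref}}$ is over a run of the learner on the reference.

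Under the conditions in (i), $n\le\ell z_1/\Delta$. The left side of~\eqref{eq:qneed} is then at most $n\E[a\,\kl_h]\le\frac{3\beta\ell}{\Delta}\E[d_hf\,z_1\iota]\le24\ell$, a contradiction.

For (ii), use $a\ge1$, \eqref{eq:onelabel} and Lemma~\ref{lem:balance}. At every point,
\[
\sum_h\pi'(h)\,\kl_h\le3\beta p_{\pi'}f\iota\le3\beta p_\pi f_0\iota\le24\kappa/B .
\]
Averaging~\eqref{eq:qneed} over $\pi'$ shows that the expected number of queries on the reference is at least $26\ell B/(24\kappa)\ge\ell B/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Suppose $\E[d_h\psi]>\Delta/\kappa$ for some $h\in\calH_\Delta$. Let $\pi$ be the point mass at $h$, let $s=v$, and let $f_0=c\psi$, where $c\in(0,1)$ makes $\E[d_hf_0]=\Delta/\kappa$. Where $\bar z<1$, we have $\bar z\iota\le1$ because $\iota\le1$. Elsewhere $f_0\le s/\bar z$, so again $\bar z\iota\le1$. This contradicts Lemma~\ref{lem:change}(i).

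(b) Take any $B\ge1$ with $\Psi(B)>\Delta/\kappa$, and a prior $\pi$ that witnesses this. Write $p=p_\pi$. Set
\[
f_0(x)=c\,\frac{F(x,p(x);A^\star,B)}{p(x)},\qquad s=\min\{1,A^\star pf_0\},
\]
where $f_0=0$ if $p=0$, and $c\in(0,1)$ makes $\E[pf_0]=\Delta/\kappa$. Then $\E s\le A^\star\Delta/\kappa=2\nu_R\le2\nu$.

Where $f_0=0$ we have $\iota=0$. Elsewhere, the two cases in the definition of $s$ give
\[
\iota\le\max\Big\{f_0,\ \frac1{1\vee A^\star p}\Big\},
\]
and the definition of $F$ gives
\[
(1\vee z_0)f_0\le1,\qquad z_0<1\vee A^\star p,\qquad pf_0^2\le\frac1B,\qquad\frac{pf_0}{1\vee A^\star p}\le\frac1B .
\]
The first two inequalities yield $f_0\le1$ and $z_0\iota\le1$. The last two yield $pf_0\iota\le1/B$. Apply Lemma~\ref{lem:change}(ii) and take the supremum over $B$.

Finally we check the statement about the variance term that follows the theorem. Let $\gamma\equiv0$ and $w'=m'Q_0+n'$. Padding increases $\E[v/w']$ by at most $8\kappa\E[s/w']$. In (a), $s=v$. In (b), $s$ vanishes outside $R$, and $n'\le w'\le2n'$ on $R$. So $\E[s/w']\le2\nu_R/n'\le4\E[v/w']$.
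\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comp}]
Apply Theorem~\ref{thm:lower} to the competing learner with failure probability $\frac18$, for which $1/\ell<145<\kappa$. We have $m_0\ge\kappa m_*$ and $n_0\ge\kappa n_*$. Every $\Delta=2^{-k}$ with $k<K$ exceeds $\epsilon$, so the learner is reliable at accuracy $\Delta/(50\kappa)$, and $m_0+n_0\ge\kappa/\Delta$. By part (a), $\Delta$ is attainable with $(m_0,n_0)$. By part (b), $\Gamma(\Delta;m_0,n_0)\le145\kappa N_*$. Theorems~\ref{thm:error}(a,b) and~\ref{thm:labels}(a) complete the proof.
\end{proof}

\section{Proofs and Examples for Section~\ref{sec:discussion}}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
The third term in $F$ gives $\Psi(B)\le(\Pr(R)+A^\star d_R)/B$. For any admissible $\varphi$, the Cauchy--Schwarz inequality gives $(\E[\One_R\sqrt{p_\pi}])^2\le\E[\One_Rp_\pi/\varphi]$. So the second term in $F$ gives $\Psi(B)\le\Delta\sqrt{\rho_R/B}$. Combine each estimate with $\Psi(B)>\Delta/\kappa$ and solve for $B$.
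\end{proof}

\begin{example}[Polynomial gains]\label{ex:sep}
Let $\epsilon$ be small, with $N=\epsilon^{-2/3}$ an even integer. Let $X$ be uniform on $N$ points, and let $\calH$ consist of the $N$ classifiers that are positive at exactly one point. Let $\Pr(Y=+1\mid X)=\epsilon^{1/3}$. All classifiers are optimal, $\nu=\Theta(\epsilon^{1/3})$, and $\E d_h\le2/N$. Take $\gamma\equiv0$ and $m=n$, with $Q_0=1$ on half of the points and $Q_0=0$ on the rest.

If $n_0\ge2\kappa\epsilon^{-4/3}$, every $\Delta\ge\epsilon$ is attainable, since $z_1\ge\kappa$ and $U\le2/(N\Delta n_0)\le\Delta/\kappa$. Proposition~\ref{prop:compare} gives $\Gamma=O(1/\Delta+\epsilon/\Delta^2)$. So Algorithm~\ref{alg:main} certifies accuracy $\epsilon$ with $n=\tilde O(\epsilon^{-4/3})$ and $O(L/\epsilon)$ queries.

The error bound of~\cite{YCJ19} is $\Omega(\sqrt{\nu/n})$ here, so it reaches $\epsilon$ only when $n=\Omega(\epsilon^{-5/3})$. Since $\tilde\theta=\Theta(1/\nu)$, its label bound is then $\Omega(\epsilon^{-5/3})$. Also $\nu^2/\epsilon^2=\Theta(\epsilon^{-4/3})$. Finally, $R$ is the unlogged half, and every $\varphi$ is at most $2$ at some point of $R$. At $\Delta=\epsilon$ this gives $\rho_R\ge1/(2N\epsilon^2)=\epsilon^{-4/3}/2$.
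\end{example}

\begin{example}[A threshold for confounding]\label{ex:conf}
Keep $\calH$ and $D$ from Example~\ref{ex:sep}, but take $Q_0\equiv1$, a constant $\gamma$, and $n=0$. If $\gamma\le\epsilon^{1/3}/\kappa$ and $m_0\ge2\kappa\epsilon^{-4/3}$, then $z_0\ge2\kappa\epsilon^{-1/3}$ and $U\le\epsilon/\kappa$ for every $\Delta\ge\epsilon$. The log alone then certifies accuracy $\epsilon$, although $\E[\gamma v]$ may be of order $\epsilon^{2/3}$.

Conversely, $\E[d_hv]=1/N$ for $h\ne\hs$, so $U(\epsilon;m',0)\ge\gamma/(2N)$ for every $m'$. If $\gamma>2\epsilon^{1/3}/\kappa$, Theorem~\ref{thm:lower}(a) shows that no log, of any size, lets a reliable learner reach accuracy $\epsilon/(50\kappa)$ on all paddings without online data.
\end{example}

\begin{example}[Why a neighborhood is needed]\label{ex:pad}
Let $X$ be uniform on $\{-1,+1\}$ and $Y=X$. Let $\calH$ consist of the two constant classifiers, with no log and a long stream. Then $R=\calX$, $A^\star=\kappa/\Delta$ and $\Gamma=\kappa^2/\Delta^2$.

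A learner designed for this $D$ can make $O(\epsilon^{-1}\ln\frac1\delta)$ queries to test whether $Y=X$. If it finds a violation, it queries everything and minimizes the empirical error. Otherwise it labels each instance by itself and does the same. The test detects $\Pr(Y\ne X)>\epsilon/4$ with probability at least $1-\delta/2$, and a smaller probability changes the error difference by at most $\epsilon/2$. So for a long enough stream this learner is $(\epsilon,\delta)$-reliable, yet it makes only $O(\epsilon^{-1}\ln\frac1\delta)$ queries on $D$. Theorem~\ref{thm:lower}(b) would therefore be false with $D$ itself in place of its paddings.
\end{example}

\end{document}
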